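# The Distortion–Rate Function of a Lean Convolve-Then-Threshold Spike Code for Bandlimited Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Banerjee encode a signal with non-interacting convolve-then-threshold neurons and observe accurate reconstruction well below the Nyquist rate. We determine how lean this code can be for a stationary Gaussian input with a bounded, bandlimited spectrum. Let $m$ neurons fire at total rate $r$, in units of the Nyquist rate, and let $m\to\infty$ with $R=r\ln m$ fixed. We assume that each filtered signal has coherence time $m^{o(1)}$, and that the size and duration of the threshold increments are at least $1/m$. Then the least mean square error converges to an explicit function of $R$ and the spectrum. For a flat spectrum the optimal signal-to-noise ratio is $1+2R$, and the minimum-norm decoder attains it. The converse covers every decoder, even one given exact spike times. One ensemble, with possibly very long kernels, is asymptotically optimal at all input gains in a given compact range. At a known gain, kernels of polylogarithmic duration suffice. Thus any accuracy is attainable at any positive fraction of the Nyquist rate. Sparse coding with the same number and rate of atoms, however, attains $e^{2R}$.

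## I. Introduction

Every spike costs energy, so a basic question about a neural code is how few spikes it needs for a given accuracy. Sparse models of early hearing are usually computed by matching pursuit [2], and economical spiking networks rely on fast recurrent inhibition [3]. In both cases the units compete. Chattopadhyay and Banerjee [1] proposed a code without competition. Each neuron convolves the input with a kernel and fires when the result meets a threshold. The only feedback is the neuron's own after-hyperpolarization potential (*ahp*). On audio they report about 20 dB at a fifth of the Nyquist rate, and an advantage over a sparse coding solver at low spike rates.

Their reconstruction theorems assume that spikes land at or near the atoms of the signal, and do not relate the error to the spike rate. This leaves two questions: how lean can the code be, and what does the lack of competition cost? We answer both for Gaussian inputs and large ensembles satisfying Assumption 1 below.

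**Related Work and Contribution:** Time encoding theory recovers a signal when the spikes outnumber its degrees of freedom [4]–[6]. Our spike rate is a vanishing fraction of that. The optimization in (5) is familiar from linear analog transmission [7], and Gabbiani [8] optimized the encoding filter of stochastic neurons under linear decoding. No and Weissman [9] use the fact that the largest of $m$ Gaussian projections has energy about $2\ln m$. They, and Venkataramanan, Sarkar and Tatikonda [10], reach Shannon's bound by repeatedly encoding a residual, which our neurons cannot do. The closest work on encoders without feedback treats static vectors. Shevchenko et al. [11] find the optimal distortion of dense sign encoders with linear decoders, and Dasgupta and Tosh [12] prove approximation bounds for sparse threshold expansions. We know of no earlier matching bounds for deterministic threshold neurons in continuous time under arbitrary decoding.

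We borrow two ideas: auxiliary Gaussian observations from multiterminal source coding [13], [14], and dispersive filters from robust quantization [15]. Gain control has been studied for single integrate-and-fire neurons in [16].

The contributions, all asymptotic in $m$ and for Gaussian inputs, are:

1. The exact distortion–rate function of regular ensembles (Theorem 1).
2. Two optimal constructions (Section IV). In the first, the linear *ahp* of [1] adapts each neuron to an unknown gain. The second assumes a known gain and has short delay.
3. A converse for all regular ensembles and all decoders (Section V).
4. An exponential gap in signal-to-noise ratio between these ensembles and sparse coding, for flat spectra (Section VI).

## II. Coding

Time is measured in Nyquist intervals, and $J=[-\frac12,\frac12]$. The model is as follows.

1. The input $X$ is a real, centered, stationary Gaussian process. Its spectral density $S$ is bounded and supported in $J$, with power $P=\int S>0$. It is *flat* if $S=1$ on $J$.
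2. Neuron $j\le m$ has a continuous kernel $\Phi^j$ supported in $[0,\tau]$, where $\tau$ may depend on the ensemble. Its *drive* is $y_j=\Phi^j*X$, with variance $\sigma_j^2>0$.
3. The neuron starts at time $0$ with no past spikes and fires whenever $y_j(t)=T^j(t)$, where
$$T^j(t)=C_j+M_j\sum_{t_p<t}\Big(1-\frac{t-t_p}{\delta_j}\Big)_+ ,\qquad C_j,M_j,\delta_j>0. \tag{1}$$
The sum runs over its own spikes.

This is the encoder of [1], with parameters allowed to vary between neurons. From its first spike on, a neuron satisfies $y_j\le T^j$.

**Assumption 1.** The ensemble is *$B$-regular*: for every $j$,
$$S\,|\hat\Phi^j|^2\le B\sigma_j^2,\qquad \delta_j\ge 1/m,\qquad M_j\ge\sigma_j/m .$$

**Justification:** The first condition bounds the coherence time of the drive, whose power cannot be concentrated in a band narrower than $1/B$. It does not bound the duration of the kernel. The other two conditions exclude an almost absent *ahp*.

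**Notation:**

- $L=\ln m$, and $m$ is always large.
- Spike $i$ has neuron $j_i$, time $t_i$ and height $T_i=y_{j_i}(t_i)$.
- The *cell* $c\in\mathbb Z$ is $[c,c+1)$, and $y^*(c)=\max_{[c,c+1]}y$.
- A process is *standard* if it is centered, stationary and Gaussian, with variance $1$ and a spectral density supported in $J$.

If a neuron fires $\nu$ spikes within time $\delta/2$, the last has height at least $(\nu-1)M/2$. So its number of spikes in cell $c$ satisfies
$$n_c\le\lceil 2/\delta\rceil\Big(1+\frac2M\max_{[c,c+1]}|y|\Big). \tag{2}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $y$ be standard.*

*(a) $\Pr(y^*(c)\ge u)\le e^{-u^2/2}$ for $u\ge0$.*

*(b) The paths of $y$ are entire, and $\mathbb E|y(\zeta)|^2\le e^{2\pi|\mathrm{Im}\,\zeta|}$. For any centered Gaussian entire function with this bound, each moment of $H_c(y)=\max_{|\zeta-c|\le e}|y(\zeta)|$ is bounded by an absolute constant. Write $h_0$ for the bound on the mean. Any entire $y$ has at most $\ln(H_c(y)/|y(c)|)$ zeros in $[c,c+1]$.*

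*(c) Suppose the spectral density of $y$ is at most $B$, and put $\Lambda=4\sqrt B\,L$. Call the cell $c$ good if $|y|\le8\sqrt L$ on it and, for all integers $1\le\ell\le m^2$ and $0\le u\le L$, the set $I=\{c-\ell+1,\dots,c\}$ satisfies*
$$y\le u\text{ on }I\ \Longrightarrow\ \ell\le3\Lambda^2e^{(u+2)^2/2}, \tag{3}$$
$$\#\{c'\in I:\ y^*(c')\ge u+1\}\le4\ell e^{-u^2/2}+2\Lambda^2. \tag{4}$$
*Each cell is good with probability at least $1-m^{-30}$.*

**Lemma 2.** *Consider one neuron with an integrable kernel and a nonzero drive.*

*(a) Almost surely no spike occurs at an integer time or at a time $t_p+\delta$, and $y'\ne T'$ at every spike.*

*(b) There is a stationary spike train, a shift-equivariant function of $y$, that agrees with the actual train after an almost surely finite time.*

*(c) On bounded intervals this train depends continuously, in probability, on $C$, $M$ and the kernel in $L^1$.*

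By (2), spike counts have moments of all orders. Long-run averages can therefore be computed from the stationary trains, and the outputs of rapidly decaying filters are continuous in mean square.

## III. Decoding

A *decoder* is any measurable map from the labelled, exact spike times in $[0,n)$ to a function $\hat X$. The *spike rate* is the expected total number of these spikes divided by $n$. The *distortion* is $n^{-1}\mathbb E\int_0^n(X-\hat X)^2$. *Long-run* values are upper limits as $n\to\infty$.

By (1), the spike times determine the heights. The *minimum-norm decoder* of [1] returns the projection of $X\mathbf 1_{[-\tau,n]}$ onto the span of the functions $\Phi^{j_i}(t_i-\cdot)$. A *filter decoder* returns
$$\hat X(t)=\sum_iT_i\,G^{j_i}(t-t_i)$$
with fixed, compactly supported filters $G^j$. If $G^j(t)$ is a multiple of $\Phi^j(-t)$, then $\hat X$ lies in that span. In that case the minimum-norm decoder is at least as good in the long run [1, Lemma 2].

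Define
$$D(R)=\min\Big\{\int_J\frac{S}{1+\alpha}:\ \alpha\ge0,\ \int_J\alpha\le2R\Big\}=\int_J\min\big(S,\sqrt{\theta S}\big). \tag{5}$$
The minimizer is $\alpha=(\sqrt{S/\theta}-1)_+$, with $\theta$ chosen so that $\int\alpha=2R$. Shannon's distortion–rate function is $D_{\rm Sh}(R)=\int\min(S,\theta')$, where $\int\ln_+(S/\theta')=2R$. Both functions are continuous for $R>0$.

**Theorem 1 (Distortion–Rate Theorem).** *Fix $R>0$, and let $B_m\to\infty$ with $\ln B_m=o(\ln m)$. Take the infimum of the long-run distortion over all decoders and all $B_m$-regular ensembles of $m$ neurons with long-run spike rate at most $R/\ln m$. This infimum tends to $D(R)$. For a flat spectrum,*
$$D(R)=\frac1{1+2R},$$
*and the limit is the same if only the minimum-norm decoder is allowed.*

**Proof:** Combine Theorems 2 and 4(a) with the continuity of $D$. $\Box$

## IV. Ensembles That Attain the Bound

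**Theorem 2 (Gain-Invariant Coding Theorem).** *Fix $R,\varepsilon>0$ and $0<a_0<a_1$. There is a constant $B$ such that, for all large $m$, some $B$-regular ensemble with unit-norm kernels and common parameters $C,M,\delta$, together with one filter decoder, has the following property. For every $a\in[a_0,a_1]$, the input $aX$ gives long-run spike rate at most $R/L$ and long-run distortion at most $a^2(D(R)+\varepsilon)$. For a flat spectrum the minimum-norm decoder also meets this bound.*

The proof gives no bound on the duration of the kernels. At a known gain we can supply one.

**Theorem 3 (Short Kernel Theorem).** *Fix $R,\varepsilon>0$. For all large $m$ there are an $O(L^2)$-regular ensemble and a filter decoder with long-run spike rate at most $R/L$ and long-run distortion at most $D(R)+\varepsilon$, in which all kernels and decoding filters have duration at most $2L^7$. For a flat spectrum the minimum-norm decoder also meets this bound.*

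**Import and Proof Idea:** With a long *ahp*, the threshold descends slowly until it meets an extreme value of the drive. Each spike then has height about $\sqrt{2L}$ standard deviations, whatever the gain. Its output is a part linear in the signal plus a remainder. If the kernels differ by strongly dispersive phases, the linear parts add coherently and the remainders are nearly uncorrelated.

By continuity of $D$, it suffices in both theorems to obtain the rate $(R+o(1))/L$. Both proofs start from real, even functions $\Phi,G\in C_c^\infty$ such that $y=\Phi*X$ is standard and
$$\Delta:=\mathbb E\big(X(0)-2R\,(G*y)(0)\big)^2+2R\|G\|_2^2\le D(R)+\varepsilon/2. \tag{6}$$
Such a pair exists. Indeed,
$$\Delta=\int S(1-2R\hat G\hat\Phi)^2+2R\int\hat G^2,$$
and this equals $D(R)$ when $\hat\Phi=\sqrt{\alpha/(2RS)}$ and $\hat G=S\hat\Phi/(1+\alpha)$. These two functions are bounded and supported in $J$, so they can be approximated boundedly and in $L^2$. For a flat spectrum we take $G=\Phi/(1+2R)$.

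We prove Theorem 2 here and Theorem 3 in Appendix B.

**Lemma 3.** *Drive one neuron by $y$, with $\delta=mL/R$ and with $C$ and $M/L$ in a fixed compact subset of $(0,\infty)$. Let $\lambda$ be the intensity of its stationary train, and let $\mathbb E^0$ be the Palm expectation given a spike at time $0$. Let $z$ be any standard process, jointly stationary and Gaussian with $y$, such that $z(0)$ is independent of $y(0)$. Then, uniformly in $C$, $M$ and $z$,*
$$\lambda=(1+o(1))/\delta,\qquad \mathbb E^0y(0)^2=(2+o(1))L,\qquad \mathbb E^0z(0)^2=o(L).$$

**Proof:** If cell $c$ is good, (3) shows that $y>C$ at one of the $\lfloor\sqrt m\rfloor$ integers ending at $c$. Also, $y(t)>C$ forces a spike in $[t-\delta,t]$. Hence $\lambda(\delta+\sqrt m)\ge1-m^{-30}$.

Consider a stationary family of events, one for each cell, of probability at most $m^{-1-\eta}$ with $\eta>0$ fixed. By (2), Hölder's inequality and the lower bound on $\lambda$, the spikes in cells where the event occurs contribute $o(1)$ to $\mathbb E^0[1+y(0)^2+z(0)^2]$. Call such events negligible.

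Each process $y\cos\varphi+z\sin\varphi$ is standard. Apply Lemma 1(a) to a finite net of angles. For each fixed $\eta>0$, the event that $y^2+z^2>(2+\eta)L$ somewhere in a cell is then negligible. Therefore
$$\mathbb E^0[y(0)^2+z(0)^2]\le(2+o(1))L.$$
By (1), the interval preceding a spike of height $T_i$ has length at least $\delta(1-T_i/M)$. Its Palm mean is $1/\lambda$, so $1/\lambda\ge(1-o(1))\delta$.

It remains to bound the heights from below. Discard the spikes in cells $c$ that are not good, and those for which $y\ge M/2$ somewhere in $[c-2\delta,c+1]$. Both events are negligible. Take a remaining spike and put $\ell=\lfloor m/L\rfloor$. At most two *ahp* terms are active at any time in $[t_i-\ell,t_i]$. On that interval, therefore,
$$y\le T\le T_i+2M\ell/\delta\le T_i+1.$$
Now (3) gives $T_i\ge(1-o(1))\sqrt{2L}$, which proves both moment claims. $\Box$

**Proof of Theorem 2:** Take $C=1$, $M=L$ and $\delta=mL/R$. Changing the input to $aX$ is equivalent to dividing $C$ and $M$ by $a$ and multiplying the output by $a$. So we keep the input $X$ and make all estimates uniform in $a$. Write $X$ as a filtered white noise $W$ on the band $J$.

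*Step 1: one neuron.* Let $Z(t)=\sum_iT_iG(t-t_i)$ for the neuron driven by $y$. By Lemma 3, $m\,\mathbb EZ(0)=O(L^{-1/2})$. Two spikes can fall in the support of $G$ only if $y\ge M/2$ there. Hence
$$m\,\mathbb EZ(0)^2=m\lambda\,\mathbb E^0[y(0)^2]\,\|G\|_2^2+o(1)=2R\|G\|_2^2+o(1). \tag{7}$$

Let $\zeta$ be any standard process obtained by filtering $W$, and put $\zeta_G(s)=\int G(u)\zeta(s+u)\,du$. Write $\zeta_G=\rho y+\rho'z$ with $z$ as in Lemma 3. Here $\rho=\mathbb E[\zeta(0)(G*y)(0)]$ and $|\rho'|\le\|\hat G\|_\infty$. The Palm formula and Lemma 3 give
$$m\,\mathbb E[Z(0)\zeta(0)]=m\lambda\,\mathbb E^0[y(0)\zeta_G(0)]=2R\rho+o(1),$$
uniformly in $\zeta$. So the projection $Z^{(1)}$ of $Z(0)$ onto the linear functionals of $W$ satisfies
$$\mathbb E\big(mZ^{(1)}-2R(G*y)(0)\big)^2=o(1). \tag{8}$$

*Step 2: dispersion.* Fix $m$. For $\beta>0$ define real Schwartz functions by
$$\hat\Phi^j(f)=\hat\Phi(f)e^{\mathrm ij\beta f^3},\qquad \hat G^j(f)=\hat G(f)e^{-\mathrm ij\beta f^3}.$$
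All drives have the law of $y$, so the total spike rate is $m\lambda=(R+o(1))/L$.

A square-integrable, shift-equivariant function of $W$ has an orthogonal Wiener–Itô expansion [18]:
$$Z(t)=\sum_{k\ge0}\int z_k(f)\,e^{2\pi\mathrm it(f_1+\dots+f_k)}\,\hat W(df_1)\cdots\hat W(df_k).$$
The kernels $z_k\in L^2(J^k)$ are symmetric, and the $k$th term has second moment $k!\|z_k\|^2$. The output $Z_j$ of neuron $j$ has kernels $z_ke^{\mathrm ij\beta p_k}$, where
$$p_k(f)=\sum_lf_l^3-\Big(\sum_lf_l\Big)^3.$$
The terms with $k\le1$ are thus the same for all $j$.

For $k\ge2$ the polynomial $p_k$ is nonconstant, so it maps $|z_k|^2df$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma and dominated convergence, the covariance
$$\sum_{k\ge2}k!\int|z_k|^2e^{\mathrm i(j-j')\beta p_k}\,df$$
tends to $0$ as $\beta\to\infty$ whenever $j\ne j'$. The convergence is uniform in $a$, since by Lemma 2(c) the variables $Z(0)$ form a compact set in mean square as $a$ varies. Consequently
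$$\limsup_{\beta\to\infty}\mathbb E\Big(X(0)-\sum_jZ_j(0)\Big)^2\le(m\,\mathbb EZ(0))^2+\mathbb E\big(X(0)-mZ^{(1)}\big)^2+m\,\mathbb EZ(0)^2 .$$
By (7) and (8), the right side is $\Delta+o(1)$.

*Step 3: finite support.* Fix a large $\beta$. Cut off $\Phi^j$ and $G^j$ smoothly and symmetrically, far from the origin, and restore the common $L^2$ norm of the kernels. By Lemma 2(c) and compactness in $a$, the rate and distortion change arbitrarily little. The transforms converge uniformly, so $B$ stays bounded.

A common delay makes the kernels causal, and a common rescaling of kernels and thresholds makes their norms $1$. In the flat case $G^j(t)$ remains a multiple of $\Phi^j(-t)$. $\Box$

## V. A Converse for Every Decoder

**Theorem 4 (Converse Theorem).** *Fix $R>0$. Let $n\ge m^2$ be an integer, and suppose the spike rate on $[0,n)$ is at most $R/L$.*

*(a) If the ensemble is $B_m$-regular with $\ln B_m=o(L)$, every decoder has distortion at least $D(R)-o(1)$.*

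*(b) If only the conditions on $\delta_j$ and $M_j$ in Assumption 1 hold, every decoder has distortion at least $D_{\rm Sh}(R)-o(1)$.*

*The $o(1)$ terms depend only on $m$, $S$, $R$ and the sequence $(B_m)$.*

**Import and Proof Idea:** Counting spike patterns gives only (b). To do better, we give the decoder a noisy copy of the input, with noise fraction $v$. A neuron without competitors fires only where its drive is extreme, and the copy largely predicts those places. The cost of naming a spike's cell falls from $L$ to $vL$ nats (Lemma 4). The exact position within the cell is a real number, but it is worth only a few linear measurements (Lemma 5). Letting $v\to0$ gives (a).

Normalize $\sigma_j=1$. Let $k$ be the total number of spikes, so that $\mathbb Ek\le\bar k:=nR/L$. For concave nondecreasing $h\ge0$ and variables $a_i\ge0$, Jensen's inequality gives
$$\mathbb E\sum_{i\le k}h(a_i)\le\bar k\,h\Big(\mathbb E\sum_{i\le k}a_i\big/\bar k\Big). \tag{9}$$

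Fix $v\in(0,1)$. Let $\tilde X$ be an independent copy of $X$, and put $X^v=\sqrt{1-v}\,X+\sqrt v\,\tilde X$.

The *skeleton* $Q$ of the spike trains records, for each spike, its neuron, its cell $c_i=\lfloor t_i\rfloor$, and the set $\mathcal A_i$ of earlier spikes of that neuron with $t_i-t_p<\delta_{j_i}$.

**Lemma 4.** *Under the hypotheses of (a), a prefix code depending on $X^v$ describes $Q$ with expected length at most $n(vR+o(1))$ nats. Under those of (b), a code not using $X^v$ has expected length at most $n(R+o(1))$.*

**Proof:** We use a code for positive integers $\nu$ of length $\ln\nu+2\ln(1+\ln\nu)+O(1)$, and treat the neurons one at a time. The spike counts and the sets $\mathcal A_i$ cost $O(m+k)$ in total. This is because each $\mathcal A_i$ is a run of consecutive spikes ending at $i-1$, with nondecreasing first index.

Put $g_i=c_i-c_{i-1}$, with $c_0=0$. These gaps sum to at most $mn$ over the ensemble, so (9) gives
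$$\mathbb E\sum_i\ln(1+g_i)\le\bar k\ln(1+mn/\bar k)=n(R+o(1)). \tag{10}$$
Sending all the gaps proves the second claim.

For the first, fix a neuron with drive $y$. The decoder knows the filtered copy $w=\Phi^j*X^v=\sqrt{1-v}\,y+\sqrt v\,\tilde y$, which has the law of $y$. Call a spike *ordinary* if it is not the neuron's first, $g_i\le m^2$, and $c_i$ is good for both $y$ and $w$. One bit per spike marks its type.

By (2), Lemma 1(c) and Cauchy–Schwarz, the ensemble has $O(n/m)$ other spikes in expectation. We send their gaps. As in (9), this costs $O(nL/m)$.

For an ordinary spike $i$, the earlier cells determine the nonincreasing function
$$\hat T(t)=C+M\sum_{p<i}\big(1-(t-c_p)/\delta\big)_+ .$$
It satisfies $\hat T(t)\le T(t)\le\hat T(t-1)$ on $(t_{i-1},t_i]$. Send the integers
$$u=\lceil T_i\rceil,\qquad u'=\lfloor w^*(c_i)\rfloor,$$
which are $O(\sqrt L)$ in size.

The decoder finds the least integer $b\ge c_{i-1}$ with $\hat T(b)\le u$. Since $\hat T(c_i+1)\le T_i$, we have $b\le c_i+1$. Finally, send the rank $\nu$ of $c_i$ among the cells $c\ge b-1$ with $w^*(c)\ge u'$.

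Let $I=\{b+1,\dots,c_i\}$ and $\ell=|I|\le g_i$. If $\ell=0$, then $\nu\le2$. Otherwise, every $c\in I$ satisfies
$$y(c)\le T(c)\le\hat T(c-1)\le u.$$
Applying (3) to $y$ and (4) to $w$ gives
$$\ln\ell\le u^2/2+O(\sqrt L+\ln B_m),\qquad \nu\le2+2\Lambda^2+4\ell\,e^{-(u'-1)_+^2/2}.$$

Moreover $u'-1\ge w(t_i)-2\ge\sqrt{1-v}\,u-3-|\tilde y(t_i)|$, so
$$(u'-1)_+^2/2\ge(1-v)u^2/2-u\,(3+|\tilde y(t_i)|).$$
Combining the three bounds,
$$\ln\nu\le v\ln(1+g_i)+O\big(\sqrt L\,(1+|\tilde y(t_i)|)+\ln B_m\big).$$

The process $\tilde y$ is independent of the spikes, so $\mathbb E\sum_i|\tilde y(t_i)|\le\bar k$. Since $\nu\le m^2+2$, all remaining costs are $O(\ln L)$ per spike. Now (10) proves the claim. $\Box$

We next pass to finitely many coordinates. The covariance operator of $X$ on $L^2[0,n]$ is injective, because $S$ is positive on a set of positive measure. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues and $(e_l)$ its orthonormal eigenbasis. Put
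$$x_l=\lambda_l^{-1/2}\langle X,e_l\rangle,\qquad N=\lceil nL\rceil,\qquad x=(x_1,\dots,x_N).$$
Then $x$ is standard normal and independent of $X^\circ=X-\mathbb E[X\mid x]$. Each drive has the form
$$y_j(t)=\langle x,\psi_j(t)\rangle+y_j^\circ(t),$$
where $\psi_j$ is deterministic and entire, and $y^\circ_j$ is entire and determined by $X^\circ$.

Fix $X^\circ$ and a skeleton $q$ with $k$ spikes. The spike times $t=t(x)$ lie in the box $\prod_i[c_i,c_i+1]$ and solve $F_x(t)=0$, where
$$F_{x,i}(t)=y_{j_i}(t_i)-C_{j_i}-M_{j_i}\sum_{p\in\mathcal A_i}\big(1-(t_i-t_p)/\delta_{j_i}\big).$$
The Jacobian matrix $DF_x$ is triangular, with diagonal entries $y'_{j_i}(t_i)+M_{j_i}|\mathcal A_i|/\delta_{j_i}$.

Let $E_q$ be the set of $x$ with skeleton $q$ for which $t(x)$ is interior to the box and $DF_x(t(x))$ is invertible. By Lemma 2(a), the last two conditions hold almost surely. Let $\eta_i$ be $y_{j_i}''$ divided by its unconditional standard deviation, and define
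$$\mathcal M_b(x)=\prod_{i\le k}\Big(2+\ln\frac{H_{c_i}(\eta_i)+bh_0}{|\eta_i(c_i)|}\Big).$$
Write $\mathcal N(\cdot\,;g,\Gamma)$ for the Gaussian density with mean $g$ and covariance $\Gamma$.

**Lemma 5.** *Let $g$ be a continuous map from the box to $\mathbb R^N$, and let $\Gamma\succeq dI$ with $0<d\le1$. Then*
$$\int_{E_q}\mathcal N\big(x;g(t(x)),\Gamma\big)\,\frac{e^{-|x|^2/2L^2}}{\mathcal M_L(x)}\,dx\le(L^2/d)^{3k/2}.$$

**Proof:** The case $k=0$ is immediate. For $\epsilon>0$ put
$$\omega_t(x)=\mathcal N(F_x(t);0,\epsilon^2I)\,|\det DF_x(t)|.$$

Consider the system $F_x(t)=u$. Once the earlier times are fixed, its $i$th equation says that $y_{j_i}(t_i)$ equals an affine function of $t_i$. By Rolle's theorem and Lemma 1(b), the system has at most $\mathcal M_0(x)$ solutions in the box. The area formula then gives
$$\int\omega_t(x)\,dt\le\mathcal M_0(x)\quad\text{for all }x. \tag{11}$$

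Fix $t$, and let $V$ be the span of the vectors $\psi_{j_i}(t_i)$, $\psi'_{j_i}(t_i)$ and $\psi''_{j_i}(c_i)$. Its dimension $p$ is at most $3k$. The weight $\omega_t$ and the values $\eta_i(c_i)$ are constant on each coset $\mathcal C$ of $V^\perp$.

Let $\gamma=\mathcal N(\cdot\,;0,L^2I)$, and let $\xi$ be standard normal on $V^\perp$. For every $x\in\mathcal C$,
$$\int_{\mathcal C}\frac{\gamma}{\mathcal M_0}=\frac{e^{-|x|^2/2L^2}}{(2\pi L^2)^{p/2}}\,\mathbb E\,\frac{e^{-\langle x,\xi\rangle/L}}{\mathcal M_0(x+L\xi)}\ \ge\ \frac{e^{-|x|^2/2L^2}}{(2\pi L^2)^{p/2}\,\mathcal M_L(x)} .$$
Here we used Jensen's inequality twice, first for the exponential and then for $\ln(2+\ln(\cdot))$. By Lemma 1(b), adding $L\xi$ increases the mean of each $H_{c_i}(\eta_i)$ by at most $Lh_0$.

The marginal of $\mathcal N(\cdot\,;g(t),\Gamma)$ on $V$ has density at most $(2\pi d)^{-p/2}$. Hence
$$\int_{\mathcal C}\mathcal N(x;g(t),\Gamma)\frac{e^{-|x|^2/2L^2}}{\mathcal M_L(x)}\le(L^2/d)^{3k/2}\int_{\mathcal C}\frac\gamma{\mathcal M_0}.$$
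Multiply by $\omega_t$, and integrate over the cosets and over $t$. By (11), the right side becomes at most $(L^2/d)^{3k/2}$.

For $x\in E_q$, the inverse function theorem shows that $\omega_t(x)\,dt$ concentrates unit mass at $t(x)$ as $\epsilon\to0$. Fatou's lemma finishes the proof. $\Box$

**Proof of Theorem 4:** *Step 1: the cost of exact times.* For each neuron and cell, let $U$ be the eighth root of the ratio inside the logarithm in $\mathcal M_L$. By Lemma 1(b) and Cauchy–Schwarz, $\mathbb EU^2=O(L^{1/4})$. With (2), the sum of $U$ over all spikes has expectation $O(nm^3L)$. Apply (9) with $h(u)=\ln(2+8\ln(1+u))$ to get
$$\mathbb E\ln\mathcal M_L=O(\bar k\ln L)=o(n). \tag{12}$$

*Step 2: an entropy inequality.* A decoder provides estimates $\hat x_l$ of $x_l$, for $l\le N$. Let their mean square errors be $D_l$. Its distortion is at least $n^{-1}\sum_{l\le N}\lambda_lD_l$.

By approximation in mean square, we may assume that each $\hat x_l$ is continuous in the spike times for every list of spike counts. Replacing an estimate by $0$ if necessary, we may also assume $D_l\le1$. Fix $A>0$ and put $\alpha_l=\min(1/D_l-1,A)$.

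The copy $X^v$ gives an estimate of $x_l$ whose error is centered, independent of $X$, and of variance $v/(1-v)$. A fixed weighted average $g_l$ of this estimate and $\hat x_l$ has mean square error at most
$$\Gamma_l:=\frac{v}{1+v\alpha_l}\ \ge\ d:=\frac v{1+vA}.$$

Put $\Gamma=\mathrm{diag}(\Gamma_l)$, and condition on $(X^\circ,X^v)$. Then $x$ is Gaussian with covariance $vI$. Let $\mathrm{len}(q)$ be the length of the shortest codeword for $q$ in Lemma 4. On $E_q$ define
$$f(x)=e^{-\mathrm{len}(q)}\,(d/L^2)^{3k/2}\,\mathcal N\big(x;g(t(x)),\Gamma\big)\,\frac{e^{-|x|^2/2L^2}}{\mathcal M_L(x)},$$
and put $f=0$ elsewhere.

Kraft's inequality and Lemma 5 give $\int f\le1$. By Gibbs' inequality, $-\mathbb E\ln f(x)\ge\frac N2\ln(2\pi ev)$. Expanding the left side,
$$\frac12\sum_{l\le N}\ln\frac v{\Gamma_l}\le\mathbb E\,\mathrm{len}(Q)+\frac32\bar k\ln\frac{L^2}d+\frac N{2L^2}+\mathbb E\ln\mathcal M_L. \tag{13}$$
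By Lemma 4 and (12), the right side is at most $n(vR+o(1))$. Since $\ln(1+v\alpha_l)\ge v\alpha_l/(1+vA)$, we obtain
$$\sum_{l\le N}\alpha_l\le n\big(2R(1+vA)+o(1)\big). \tag{14}$$

*Step 3: the spectrum.* Take $\theta$ from (5), and define
$$\phi(s)=\min_{\alpha\ge0}\Big(\frac s{1+\alpha}+\theta\alpha\Big).$$
This function is concave, $0\le\phi(s)\le s$, and $\int\phi(S)-2\theta R=D(R)$.

We have $\lambda_l=\int S|\hat e_l|^2$, $\int_{\mathbb R}|\hat e_l|^2=1$ and $\sum_l|\hat e_l(f)|^2=n$. Jensen's inequality therefore gives $\sum_l\phi(\lambda_l)\ge n\int\phi(S)$. Approximating $X$ by its means on $N$ equal intervals and using Poincaré's inequality gives $\sum_{l>N}\lambda_l\le nP(n/N)^2=o(n)$.

Finally, $D_l\ge1/(1+\alpha_l)-1/A$. Together with (14), these facts yield
$$\frac1n\sum_{l\le N}\lambda_lD_l\ge\int\phi(S)-2\theta R(1+vA)-\frac PA-o(1).$$
Let $m\to\infty$, then $v\to0$, then $A\to\infty$. This proves (a).

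For (b), omit $X^v$, and take $g_l=\hat x_l$ and $\Gamma_l=\max(D_l,d)$ for a fixed $d\in(0,1)$. Then (13) holds with $v=1$. Repeat Step 3 with
$$\phi(s)=\min_{0<u\le1}\big(su+\theta'\ln(1/u)\big).$$
This gives distortion at least $D_{\rm Sh}(R)-dP-o(1)$. Let $d\to0$. $\Box$

## VI. Comparison With Sampling and Sparse Coding

Take a flat spectrum. All the eigenvalues $\lambda_l$ are then at most $1$, so signal-independent linear measurements at rate $r$ leave distortion at least $1-r$. By Theorem 2 or 3, a large enough ensemble attains any positive distortion at any rate $r>0$.

Now consider convolutional sparse coding with $m$ atoms, used at rate $R/L$. The source coding theorem for stationary Gaussian processes [19, Ch. 9] provides $m$ waveforms of duration $L/R$ whose best match to a block of $X$ has distortion $D_{\rm Sh}(R)+o(1)$. Using these as atoms, with one winner in each block, gives a sparse code. As $m\to\infty$ the comparison is:

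| Code | Signal-to-noise ratio |
|---|---|
| Signal-independent linear sampling | $1$ |
| Best regular convolve-then-threshold ensemble | $1+2R$ |
| Sparse code with competition | at least $e^{2R}$ |

The last two agree to first order at $R=0$ and then separate. To reach a ratio $s$, a regular ensemble asymptotically needs at least $(s-1)/\ln s$ times as many spikes as the sparse code needs atoms. This factor is about $1.4$ at 3 dB and $21$ at 20 dB. The pattern is qualitatively consistent with the experiments of [1], where the spike code compared best at low rates.

## VII. Conclusion

For bandlimited Gaussian signals and large regular ensembles, the accuracy of the convolve-then-threshold code is governed by the product $r\ln m$. A fixed linear filter is an asymptotically optimal decoder, and the linear *ahp* can supply gain control at no asymptotic cost. On a flat spectrum, the lack of competition turns exponential growth of the signal-to-noise ratio into linear growth.

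The results are asymptotic in $\ln m$ and do not predict the performance of banks of 10 or 50 kernels. We have not determined the optimum when coherence times may be polynomial in $m$. There, we show only that it lies asymptotically between $D_{\rm Sh}(R)$ and $D(R)$.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** (a) By Rice's formula [17], the upcrossings of $u$ have intensity $(2\pi)^{-1}(\mathbb Ey'(0)^2)^{1/2}e^{-u^2/2}\le\frac12e^{-u^2/2}$. Add $\Pr(y(c)\ge u)\le\frac12e^{-u^2/2}$.

(b) The extension and its variance bound follow from the spectral representation. The mean value inequality gives $H_c(y)\le\pi^{-1}\int_{|\zeta-c|\le e+1}|y|$, which bounds the moments. The zero count is Jensen's formula.

(c) Write $y$ as filtered white noise. A perturbation of the noise with unit $L^2$ norm changes $y$ by a bandlimited function $g$ with $\|g\|_2^2\le B$. By Bernstein's inequality,
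$$\sum_c\max_{[c,c+1]}g^2\le\int(g^2+2|gg'|)\le(1+2\pi)B<9B.$$
So $F=\|(y-u)_+\|_{\ell^2(I)}$ and $F_*=\|(y^*-u)_+\|_{\ell^2(I)}$ are $3\sqrt B$-Lipschitz functions of the noise. By Gaussian concentration, each lies within $3\sqrt B(1+L)\le\Lambda$ of its root mean square, except with probability $2e^{-L^2/2}$. Also
$$\mathbb EF^2\ge\ell\Pr(y(0)>u+1)\ge\tfrac13\ell e^{-(u+2)^2/2},\qquad \mathbb EF_*^2\le2\ell e^{-u^2/2},$$
where the second bound uses (a). The hypothesis of (3) means $F=0$, and the count in (4) is at most $F_*^2$. A union bound over $\ell$ and $u$, together with (a), completes the proof. $\Box$

**Proof of Lemma 2:** (a) Fix the sets of active *ahp* terms, for which there are countably many choices. The first $i$ spike times then solve $i$ smooth equations. For distinct times, the vector $(y(t_1),\dots,y(t_i),y'(t_i))$ is nondegenerate, because a nonzero exponential polynomial cannot vanish on a set of positive measure.

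Each exceptional event either adds an equation or removes an unknown. Bulinskaya's lemma [17, Ch. 6] states that a $C^1$ random map from an open subset of $\mathbb R^p$ to $\mathbb R^{p+1}$, whose values have locally bounded densities, almost surely has no zero. This proves (a).

(b) Call $s$ a *reset time* if $y<C$ on $[s-\delta,s]$. At such a time the neuron has no active *ahp*, whatever its history. The event has positive probability, since $0$ lies in the support of a centered Gaussian measure. A Gaussian process with a spectral density is mixing, so reset times are unbounded in both directions. Running the neuron from any reset time defines the stationary train.

(c) The perturbed drives converge locally uniformly in probability. Start from a rational reset time before the interval in question. It remains a reset time under small perturbations. By (a), every later spike is a transversal crossing, and $y<T$ between spikes. The perturbed spike times therefore converge, one after another. $\Box$

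## Appendix B. Proof of Theorem 3

Let $\Phi$ and $G$ be as in (6), supported in $[-\kappa,\kappa]$. Write $Y=\Phi*X$, with covariance $\rho$. Put $\tau_0=L^7$, and let $b_j$ be independent white noises on $[0,\tau_0]$ of intensity $1/\tau_0$. Up to a common delay, take
$$\Phi^j(t)=\int\Phi(t-s)\,b_j(ds),\qquad G^j(t)=\int G(t+s)\,b_j(ds).$$
In the flat case $G^j(t)$ is a multiple of $\Phi^j(-t)$. Set $\delta=1$ and $M=2C$, where $C$ is defined by
$$\lambda:=\frac{\sqrt{-\rho''(0)}}{2\pi}e^{-C^2/2}=\frac R{mL}.$$
Thus $C^2=(2+o(1))L$ and $m\lambda C^2\to2R$.

Given $X$, the neurons are independent and identically distributed. Fix one, with drive $y$. Put $g(t)=G^j(-t)$, and let $Z=\sum_iT_ig(t_i)$ be its contribution to $\hat X(0)$. The function $g$ is supported in $[-\kappa,\tau_0+\kappa]$. Let $\mathcal W$ be this interval enlarged by $2$ at each end.

*Step 1: the conditional drive.* Given $X$, the pair $(y,g)$ is jointly Gaussian, and $y$ has covariance
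$$K(t,t')=\tau_0^{-1}\int_0^{\tau_0}Y(t-s)Y(t'-s)\,ds.$$
Let $\Omega$ be the event that $K(t,t')-\rho(t-t')$ and its derivatives of order at most three in each variable are bounded by $L^{-3/2}$ on $\mathcal W^2$.

Every derivative of this difference lies in the second Wiener chaos. Its variance is $O(1/\tau_0)$ because the spectrum of $Y$ is bounded, so its $p$th moment norm is $O(p\tau_0^{-1/2})$. Sobolev's inequality on unit squares, with $p$ a small multiple of $L^2$, gives $\Pr(\Omega^c)\le e^{-cL^2}$. Here and below, $c>0$ denotes a constant independent of $m$.

*Step 2: upcrossings.* Condition on $X\in\Omega$. By Rice's formula, the upcrossings of $C$ have intensity $(1+o(1))\lambda$ throughout $\mathcal W$, and the slope at an upcrossing has bounded moments.

For $t\in[\kappa,\tau_0-\kappa]$, the covariances of $g(t)$ with $y(t)$ and $y'(t)$ are $(G*Y)(0)/\tau_0$ and $(G*Y')(0)/\tau_0$. For every $t$ they are $O(\Xi/\tau_0)$, where $\Xi=\max_{[-\kappa,\kappa]}(|Y|+|Y'|)$. Also $\mathrm{Var}\,g(t)\le\|G\|_2^2/\tau_0$. Gaussian regression in the marked Rice formula [17, Ch. 6] gives, for sums over upcrossings,
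$$m\,\mathbb E\Big[\sum Cg(t)\,\Big|\,X\Big]=2R(G*Y)(0)+o(1)\,\Xi,$$
$$m\,\mathbb E\Big[\sum C^2g(t)^2\,\Big|\,X\Big]\le2R\|G\|_2^2+o(1)(1+\Xi^2).$$

*Step 3: spikes are upcrossings.* Choose $d_0\le\frac12$ such that $\rho''\le\rho''(0)/2$ on $[-d_0,d_0]$, and choose a small $\epsilon_0>0$. Consider the following three fields, with $s,t\in\mathcal W$:

- $y(t)/2$;
- $(y(s)+y(t))/2$, for $|s-t|\ge d_0$;
- $y(t)+\epsilon_0y''(s)$, for $|s-t|\le d_0$.

On $\Omega$, each has conditional variance at most $1-c$. For the second, this uses $\sup_{|s|\ge d_0}\rho(s)<1$. Their suprema over unit squares have bounded means. By Gaussian concentration and a union bound, the conditional probability that any of them reaches $C$ is at most $m^{-1-c}$.

If none reaches $C$, then $y<2C$ on $\mathcal W$. Moreover, the set $\{y\ge C\}\cap\mathcal W$ has diameter less than $d_0$, and $y$ is strictly concave on its convex hull. So this set is empty or a single short interval. Almost surely, the spikes and the upcrossings in the support of $g$ then coincide. There is at most one, and it has height $C$.

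Each moment of the following quantities on $\mathcal W$ is bounded by a power of $L$: the maxima of $|y|$ and $|g|$, the number of spikes, and the number of upcrossings. For the spikes, use (2). For the upcrossings, use Rolle's theorem and Lemma 1(b), given the kernel. By Hölder's inequality, the exceptional event, including $\Omega^c$, changes the conditional moments in Step 2 by $O(m^{-c})$ in mean square. Hence
$$\mathbb E\big(X(0)-\hat X(0)\big)^2=\mathbb E\big(X(0)-m\,\mathbb E[Z\mid X]\big)^2+m\,\mathbb E\,\mathrm{Var}(Z\mid X)\le\Delta+o(1).$$
The same argument shows that the expected spike rate is at most $(R+o(1))/L$.

*Step 4: fixing the kernels.* By Gaussian concentration, with probability $1-o(1)$ every $j$ satisfies $|\sigma_j-1|\le0.01$ and $\sup_J|\hat b_j|\le L$. The ensemble is then $O(L^2)$-regular.

When $\sigma_j\le1.01$, (2) and Lemma 1(a) bound the rate of neuron $j$ by $m^{-0.9}$. These rates are independent functions of the kernels. Chebyshev's inequality therefore makes the total rate at most $(R+o(1))/L$ with probability $1-o(1)$.

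By Markov's inequality, the distortion is at most $\Delta+\varepsilon/4$ with probability bounded away from zero. Some choice of kernels meets all three requirements. $\Box$

## References

[1] A. Chattopadhyay and A. Banerjee, "Robust online reconstruction of continuous-time signals from a lean spike train ensemble code," arXiv:2408.05950, 2024.

[2] E. C. Smith and M. S. Lewicki, "Efficient auditory coding," *Nature*, vol. 439, 2006.

[3] M. Boerlin, C. K. Machens, and S. Denève, "Predictive coding of dynamical variables in balanced spiking networks," *PLoS Comput. Biol.*, vol. 9, 2013.

[4] A. A. Lazar and L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals," *IEEE Trans. Circuits Syst. I*, vol. 51, 2004.

[5] D. Gontier and M. Vetterli, "Sampling based on timing: Time encoding machines on shift-invariant subspaces," arXiv:1108.3149.

[6] H. Naaman, Y. Kvich, and Y. C. Eldar, "Time-based sampling in shift-invariant spaces," arXiv:2611.38969, 2026.

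[7] T. Berger and D. W. Tufts, "Optimum pulse amplitude modulation, Part I," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[8] F. Gabbiani, "Coding of time-varying signals in spike trains of linear and half-wave rectifying neurons," *Network: Comput. Neural Syst.*, vol. 7, 1996.

[9] A. No and T. Weissman, "Rateless lossy compression via the extremes," arXiv:1406.6730.

[10] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," arXiv:2212.13468.

[12] S. Dasgupta and C. Tosh, "Expressivity of expand-and-sparsify representations," arXiv:2006.03741.

[13] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

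[14] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[15] K. Popat and K. Zeger, "Robust quantization of memoryless sources using dispersive FIR filters," *IEEE Trans. Commun.*, vol. 40, 1992.

[16] M. Famulare and A. Fairhall, "Adaptive probabilistic neural coding from deterministic spiking neurons: Analysis from first principles," arXiv:1111.0097.

[17] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[18] P. Major, *Multiple Wiener–Itô Integrals*, 2nd ed. Springer, 2014.

[19] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
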